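# On the Capacity of PIR with Subexponential Message Size Under Collusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Private information retrieval (PIR) of one of $K$ messages from $N$ replicated servers under a collusion pattern $\mathcal P$ has capacity $C_\infty+\Theta(S^{-K})$. Here $S>1$ is the value of a linear program and $C_\infty=1-1/S$. Without collusion, messages of $N-1$ bits suffice to reach capacity. We ask what rate short messages can reach with collusion. We use the one-round, zero-error model with expected download cost, in which each message has $L$ symbols and the answers use the same alphabet.

We associate with each pattern an integer $\kappa\ge S$, the smallest size of a certain exact cover. We prove that every scheme with $L=2^{o(K)}$, linear or not, has rate at most $C_\infty+\kappa^{-K+o(K)}$. We also construct schemes with a constant number of bits per message and rate at least $C_\infty+\bar\kappa^{-K-O(\log K)}$, for a second integer $\bar\kappa\ge\kappa$. We do not close this gap for every pattern, but we do close it for $T$-collusion, for cyclically $T$-contiguous collusion, and for disjoint unions of these. For $T$-collusion, $\kappa$ is the fewest blocks in a nontrivial $(N-T)$-wise balanced design on $N$ points. For cyclically contiguous collusion, $\kappa=\lceil N/T\rceil$. Whenever $\kappa>S$, which includes $T$-collusion with $2\le T<N$, exponentially long messages are needed to obtain even a fixed fraction of the gap between $C_\infty$ and the capacity.

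## I. Introduction

In private information retrieval (PIR), a client downloads one of $K$ messages from $N$ servers, each of which stores all of them. A collusion pattern $\mathcal P$ lists the sets of servers that may pool their queries, and no such set may learn which message is wanted. The largest ratio of message size to download is the capacity. It was found by Sun and Jafar without collusion [1] and when any $T$ servers may collude [2], and by Yao, Liu and Kang for all patterns [3]. It always has the form
$$
C_K=\frac{1-1/S}{1-S^{-K}}=C_\infty+\frac{C_\infty}{S^K-1},\qquad C_\infty=1-\frac1S, \tag{1}
$$
with $S=N/T$ under $T$-collusion.

The limit $C_\infty$ can be reached with short messages. Under $T$-collusion, $N-T$ field symbols suffice [4]. The schemes of [1]–[3] also obtain the second term of (1), but their message size is exponential in $K$. Sun and Jafar therefore asked for the smallest message size that achieves capacity, and more generally for the capacity under a constraint on the message size [1].

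When the download is fixed, divisibility forces long messages. Sun and Jafar [5] treated this case without collusion. Zhang and Xu [6] showed that linear, fixed-length schemes achieving the $T$-collusion capacity need $d(N/d)^{K-1}$ symbols per message, where $d=\gcd(N,T)$. Such arguments do not apply when the download is measured in expectation. In that model Tian, Sun and Chen [7] achieved the no-collusion capacity with only $N-1$ bits per message.

Dornadula, Pant, Kurri and Krishnan [8] studied the expected-download model under arbitrary collusion, and their paper is our starting point. For uniformly decomposable capacity-achieving schemes, they proved a lower bound on the message size that does not depend on $K$. They evaluated it for four families of patterns. It equals $N-T$ for $T$-collusion, and they asked whether this is achievable. It equals $\lceil N/T\rceil-1$ for cyclically $T$-contiguous collusion, and they achieved this when $T$ divides $N$.

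This paper treats the more general question of [1]: how much of the second term of (1) can short messages obtain? The contributions are as follows.

- We prove a converse for every pattern with $S>1$ and every scheme in the model of Section II, with no linearity or decomposability assumption (Theorem 1). For subexponential message size, it replaces $S^{-K}$ by $\kappa^{-K+o(K)}$, where $\kappa\ge S$ is an integer that we call the *tiling number* of the pattern.
- We give a linear scheme for every such pattern whose message size does not depend on $K$ (Theorem 2). Its rate exceeds $C_\infty$ by at least $\bar\kappa^{-K-O(\log K)}$, for a related integer $\bar\kappa\ge\kappa$.
- We show that $\bar\kappa=\kappa$ for all four families studied in [8], among others (Theorem 3). For these patterns, the exponent of the second term is thereby determined for every message size from a sufficiently large constant up to $2^{o(K)}$.
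- We deduce that, when $\kappa>S$, even a fixed fraction of the second term of (1) requires exponential message size (Corollary 1). In particular, the question in [8] has a negative answer for $2\le T<N$ and large $K$.

For example, take $N=10$ and $T=2$. The capacity is $\frac45+\Theta(5^{-K})$. With subexponential message size the best rate is $\frac45+37^{-K+o(K)}$, and eight symbols per message already attain this exponent.

## II. System Model and Preliminaries

*Notation.* We write $[s:t]=\{s,\dots,t\}$, $X_B=(X_n:n\in B)$ and $a_+=\max(a,0)$. Unless stated otherwise, constants depend only on the collusion pattern.

We use the model of [7], [8], with one finite alphabet $\mathcal X$ for both messages and answers. The messages $W_0,\dots,W_{K-1}$ are independent and uniform on $\mathcal X^L$. We call $L$ the *sub-packetization*; the message size is $L\log_2|\mathcal X|$ bits. The pattern $\mathcal P=\{\mathcal T_1,\dots,\mathcal T_M\}$ is a family of subsets that covers the server set $[0:N-1]$. A set of servers is *colluding* if it lies in some $\mathcal T_m$.

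- *Queries.* To retrieve $W_k$, the client draws a discrete random tuple $Q^{[k]}=(Q^{[k]}_0,\dots,Q^{[k]}_{N-1})$, independently of the messages.
- *Answers.* On query $q_n$, server $n$ returns $A_n=\varphi_n(q_n,W_{[0:K-1]})\in\mathcal X^{\ell_n(q_n)}$. The function $\varphi_n$ is arbitrary, and the length $\ell_n(q_n)$ may be zero.
- *Correctness.* The queries $Q^{[k]}$ and their answers determine $W_k$.
- *Privacy.* For each $\mathcal T\in\mathcal P$, the distribution of $Q^{[k]}_{\mathcal T}$ does not depend on $k$.

The download is $D=\sum_n\ell_n$, and the rate is $R=L/\mathbb E D$. Let $C_K(L)$ be the supremum of the rates of schemes with sub-packetization at most $L$, over all alphabets.

For $\mathbf y\in\mathbb R^N$ and $\mathbf x\in\mathbb R^M$, put $y(B)=\sum_{n\in B}y_n$ and $\gamma_n=\sum_{m:\,n\in\mathcal T_m}x_m$. The number $S$ in (1), written $S^*$ in [3], [8], is the common value of the dual linear programs
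$$
\max\Big\{\sum_n y_n:\ \mathbf y\ge0,\ y(\mathcal T_m)\le1\ \ \forall m\Big\}
=\min\Big\{\sum_m x_m:\ \mathbf x\ge0,\ \gamma_n\ge1\ \ \forall n\Big\}.
$$
We assume $S>1$, which holds unless all $N$ servers collude.

Call $\mathcal T_m$ *tight* if $y(\mathcal T_m)=1$ for every optimal $\mathbf y$. Call server $n$ *active* if $y_n>0$ for some optimal $\mathbf y$. We keep the sets that are not tight, since they can affect the message size even though they do not affect the capacity. We use two standard facts.

**Proposition 1 (strict complementarity [9]).** *There are rational optimal solutions $\mathbf x,\mathbf y$ with the following properties. If $\mathcal T_m$ is tight, then $x_m>0$; otherwise $x_m=0$ and $y(\mathcal T_m)<1$. If $n$ is active, then $y_n>0$ and $\gamma_n=1$; otherwise $y_n=0$ and $\gamma_n>1$.*

We fix such a pair throughout.

**Proposition 2 (fractional Shearer inequality [10]).** *If $\mathbf x\ge0$ and every $\gamma_n\ge1$, then $H(X_{[0:N-1]}\mid Y)\le\sum_m x_mH(X_{\mathcal T_m}\mid Y)$ for all finite random variables $X_0,\dots,X_{N-1},Y$.*

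## III. Tilings and a Converse Under Arbitrary Collusion

**Definition 1.** A *tiling* of $\mathcal P$ is a family $\mathcal A$ of nonempty sets of active servers, called *tiles*, such that

1. every tile lies in a tight set;
2. every tight set contains a tile;
3. no member of $\mathcal P$ contains two tiles.

The *tiling number* $\kappa$ is the smallest number of tiles in a tiling.

Tilings always exist. Write $\mathcal T^\circ$ for the set of active servers in a tight set $\mathcal T$. Since $y(\mathcal T^\circ)=1$, a colluding set that contains $\mathcal T^\circ$ contains no other active server. Hence each active server $n$ gives a tiling
$$
\mathcal A^{n}=\big\{\{n\}\big\}\cup\{\mathcal T^\circ:\ \mathcal T\text{ tight},\ n\notin\mathcal T\}. \tag{2}
$$
Since $\gamma_n=1$ for active servers, every tiling satisfies
$$
S=\sum_m x_m=\sum_{B\in\mathcal A}\ \sum_{m:\,B\subseteq\mathcal T_m}x_m\le|\mathcal A|. \tag{3}
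$$
Thus $\kappa\ge\lceil S\rceil\ge2$.

**Theorem 1.** *For every pattern with $S>1$ there is a constant $c$ such that, for all $K$, all $L$ and all $\eta\in(0,1/3]$,*
$$
C_K(L)\le C_\infty+\kappa^{-K}\,e^{\eta K}\,(2L)^{c\ln(1/\eta)}. \tag{4}
$$
*In particular, $C_K(L)\le C_\infty+\kappa^{-K+o(K)}$ when $L=2^{o(K)}$. For fixed $L$, the term $o(K)$ can be replaced by $O(\log K)$.*

*Proof sketch.* Like the converses of [1]–[3], the proof reveals the messages one at a time. For intuition, take a linear scheme, and a combination of answer symbols that involves only $W_0,\dots,W_{j-1}$ while $W_j$ is being retrieved. In an efficient scheme, each tight set can reproduce this combination up to a function of $W_j$; compare property P3 in [8]. The supports of these reproductions form a tiling, and at most one reproduction is free of $W_j$. By privacy, the expected number of such combinations therefore grows by a factor of at least $\kappa$ when $j$ increases by one.

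The usual converse tracks entropy, which need only grow by a factor of $S$. This slower growth requires many independent combinations to occur under the same query. We track a weighted high moment of the entropy instead, and show that it grows by nearly $\kappa$ per message. This uses only Shannon inequalities, so linearity is not needed. The moment is at most polynomial in $L$, which gives (4). The full proof is in Appendix A. ∎

**Corollary 1.** *Suppose $\kappa>S>1$. There is a constant $a>0$ such that, for all large $K$, every scheme with $L\le2^{aK}$ satisfies*
$$
R-C_\infty\le2^{-aK}(C_K-C_\infty).
$$
*The condition $\kappa>S$ holds in each of the following cases:*

1. *$S$ is not an integer.*
2. *There are no $S$ pairwise non-colluding servers, and for any two active servers some tight set contains exactly one of them.*

The proof is in Appendix B.

**Remark 1.** Case 2 covers $T$-collusion with $2\le T<N$. Case 1 covers cyclically $T$-contiguous collusion when $T$ does not divide $N$. In both settings, achieving capacity requires exponential message size, whereas the lower bounds of [8] are constants. If $S$ pairwise non-colluding servers do exist, then running the scheme of [7] on them achieves capacity with $S-1$ bits, as in [8].

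**Remark 2.** The proof of Theorem 1 uses the common alphabet only to ensure that the entropy of a message is an integer number of answer symbols. It therefore also covers a different answer alphabet $\mathcal Y$ when the message size is $(N-T)\log|\mathcal Y|$, which is the form of the bound in [8]. We have not optimized $c$, and the value given by our proof is very large.

## IV. Schemes with Constant Message Size and Matching Exponents

### A. A General Achievable Rate

A scheme improves on $C_\infty$ by occasionally omitting an answer symbol. In our construction the omission takes place at a tile consisting of a single server. A smallest tiling need not have such a tile, so we combine several tilings.

**Definition 2.** A *chain* is a sequence of tilings $\mathcal A_1,\dots,\mathcal A_s$ such that $\mathcal A_s$ contains a singleton. Its *width* is $\max_i|\mathcal A_i\setminus(\mathcal A_1\cup\dots\cup\mathcal A_{i-1})|$. Let $\bar\kappa$ be the smallest width of a chain.

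Chains exist by (2). Clearly $\bar\kappa\ge\kappa$, with equality if some smallest tiling contains a singleton.

**Theorem 2.** *For every pattern with $S>1$ there are positive constants $L_0,s,c'$ such that, for every $K$, some linear scheme with $L_0$-bit messages has rate*
$$
R\ge C_\infty+c'K^{1-s}\,\bar\kappa^{-K}.
$$

*Proof sketch.* As in star-product schemes [4], the undesired messages are cancelled by a subspace of combinations of answer symbols. As in [7], the queries are randomized and an answer symbol that is identically zero is not sent. The new ingredient is the client's random key. It is a uniformly chosen walk on the tiles of a chain, starting at a singleton, with one step for each undesired message. The walk specifies which messages are absent from one combination of answers at each tile. Privacy follows from the recursion that counts walks. A symbol is saved when the walk never moves, and there are $O(K^{s-1}\bar\kappa^K)$ walks. The full proof is in Appendix C. ∎

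### B. The Optimal Exponent for $T$-Collusion and Cyclically Contiguous Collusion

For $1\le T<N$, let $g(N,T)$ be the smallest number of proper subsets of an $N$-set, called blocks, such that every $(N-T)$-subset lies in exactly one block. Such a family is a nontrivial $(N-T)$-wise balanced design. Put $g(N,N)=1$.

Under cyclically $T$-contiguous collusion, $\mathcal P$ consists of the windows $\{i,\dots,i+T-1\}$ modulo $N$. In the two disjoint families below, the servers are divided into groups of sizes $N_i$, and collusion occurs only within a group, with parameter $T_i\le N_i$.

**Theorem 3.** *For the following patterns with $S>1$, we have $\bar\kappa=\kappa$, with the values shown.*

| Collusion pattern | $S$ | $\kappa$ |
|---|---|---|
| $T$-collusion | $N/T$ | $g(N,T)$ |
| Cyclically $T$-contiguous | $N/T$ | $\lceil N/T\rceil$ |
| Disjoint groups, $T_i$-collusion | $\sum_iN_i/T_i$ | $\sum_i g(N_i,T_i)$ |
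| Disjoint groups, cyclically $T_i$-contiguous | $\sum_iN_i/T_i$ | $\sum_i\lceil N_i/T_i\rceil$ |

*We also have $\bar\kappa=\kappa$ if all colluding sets have size at most two, or if some server colludes with no other. For each of these patterns with $S>1$, and every sequence $L_0\le L_K\le2^{o(K)}$,*
$$
C_K(L_K)=1-\frac1S+\kappa^{-K+o(K)}. \tag{5}
$$
*For fixed $L_K\ge L_0$, the term $o(K)$ can be replaced by $O(\log K)$. The same statements hold if the alphabet is required to be binary.*

The proof is in Appendix D. For a general pattern, Theorems 1 and 2 only place the base of the second term between $\kappa$ and $\bar\kappa$, and we leave its exact value open.

**Remark 3.** We have
$$
g(N,T)=1+\binom{N-1}{T}\qquad\text{for }T\in\{1,2,3,N-2,N-1\},\quad 1\le T<N. \tag{6}
$$
This formula does not hold for all $T$. The Fano plane gives $g(7,4)\le14$, whereas the right-hand side is $16$. For fixed $T$ and large $N$, we have $g(N,T)=\binom NT-O(N^{T-1})$. So for fixed $T\ge2$, although $T$-collusion and cyclically $T$-contiguous collusion have the same capacity, their second terms with short messages have very different bases: about $N^T/T!$ and about $N/T$.

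**Remark 4.** Under $T$-collusion, our construction can be run with exactly $L=N-T$ symbols over any field of size at least $N$. Its expected download is then at most
$$
N-\Big(1+\tbinom{N-1}{T}\Big)^{1-K}. \tag{7}
$$
For $T=1$ this is the optimal download of [7]. For every $T$ listed in (6), the message size $N-T$ considered in [8] thus attains the best exponent available to any subexponential message size. Appendix E proves Remarks 3 and 4.

### C. Two Illustrative Examples

*Example 1.* Let $N=5$ and $\mathcal P=\{\{0,1,2\},\{0,3\},\{1,3\},\{2,3\},\{4\}\}$. This pattern appears in [3], and [8] gives the lower bound $2$ on its capacity-achieving message size.

Here $\mathbf y=\frac13(1,1,1,2,3)$, $\mathbf x=\frac13(2,1,1,1,3)$ and $S=8/3$. The family $\{\{0,1\},\{3\},\{4\}\}$ is a tiling, so $\kappa=\bar\kappa=3$. The scheme of Appendix C with $t=3$ has $L=5$ and expected download at most $8-3^{1-K}$. Its rate is $\frac58+\Omega(3^{-K})$, and no subexponential message size improves this exponent. Reaching the capacity $\frac58+\Theta((3/8)^K)$ requires exponential message size.

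*Example 2.* The last hypothesis in case 2 of Corollary 1 cannot be dropped. Let $N=8$, and let $\mathcal P$ consist of the groups $[0:3]$ and $[4:7]$ and all pairs that meet both groups. Then $S=2$ and every two servers collude. Nevertheless, $L=4$ achieves capacity for every $K$.

Fix an $8\times4$ Cauchy matrix $(\alpha_{n,i})$ over a field $\mathbb F$ with at least $12$ elements. Independently for each $j$, the client draws a uniform ordered basis $f_{j,1},\dots,f_{j,4}$ of the linear forms on $\mathbb F^4$ and a uniform $2$-subset $P_j^1\subseteq[1:4]$. Let $P^2_j=P^1_j$ for $j\ne k$, and let $P^2_k$ be the complement of $P^1_k$. For group $h\in\{1,2\}$, put
$$
X^h_i=\sum_{j:\,i\in P^h_j}f_{j,i}(W_j),\qquad E^h=\bigcup_jP^h_j .
$$
Each of the first $|E^h|$ servers $n$ of group $h$ is sent the linear form $\sum_i\alpha_{n,i}X^h_i$ and returns its value. The other servers receive an empty query.

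Square submatrices of a Cauchy matrix are invertible, so the client recovers every $X^h_i$, and hence $X^1_i-X^2_i=\pm f_{k,i}(W_k)$. The expected download is $8(1-2^{-K})$, so the rate is $C_K$.

For each group $h$, the sets $P^h_j$ are independent and uniform, so its view does not depend on $k$. Now take a pair that meets both groups. By symmetry, the law of $(|E^1|,|E^2|)$ does not depend on $k$, and this pair of numbers determines which of the two servers are queried. Given all the sets $P_j^h$, the forms that the queried servers apply to $W_j$ are linearly independent. For $j\ne k$ this follows from the Cauchy property, and for $j=k$ from the disjointness of $P_k^1$ and $P_k^2$. The random bases make these forms uniform subject to linear independence, independently over $j$. The scheme is therefore private.

## Appendix A: Proof of Theorem 1

Fix a scheme with $R>C_\infty$; otherwise there is nothing to prove. Entropies are taken to base $|\mathcal X|$.

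For a fixed query tuple $q$, the answers are functions of the messages. For a set $B$ of servers and $j\in[0:K]$, define
$$
\ell(B)=\sum_{n\in B}\ell_n(q_n),\qquad z_j(B)=\ell(B)-H(A_B\mid W_{[0:j-1]}),\qquad u_j=z_j([0:N-1]).
$$
These are functions of $q$, and $z_j(B)$ depends only on $q_B$. We write $\mathbb E_k$ for expectation over $q\sim Q^{[k]}$.

Call a function of $q$ *local* if it is a sum of integrable terms, each depending on the queries of one colluding set. By privacy, its expectation does not depend on $k$, and we write it as $\mathbb E$.

Since $H(A_n)\le\ell_n$, the function $z_j(B)$ is nondecreasing in $B$, and $0\le z_j(B)\le\ell(B)$. Submodularity of entropy gives
$$
z_j(B)+z_j(B')\le z_j(B\cap B')+z_j(B\cup B'). \tag{8}
$$

Define also
$$
G=SL-(S-1)D,\qquad \iota=\sum_n(\gamma_n-1)\ell_n\ge0,\qquad a_m=\ell(\mathcal T_m)+L-D.
$$
The functions $G$ and $\iota$ are local. From $\sum_mx_m\ell(\mathcal T_m)=D+\iota$ and Proposition 2,
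$$
\sum_mx_ma_m=G+\iota,\qquad\quad \sum_mx_mz_j(\mathcal T_m)\le u_j+\iota. \tag{9}
$$

If $q$ is in the support of $Q^{[j]}$, correctness gives
$$
H(A_{[0:N-1]}\mid W_{[0:j-1]})=L+H(A_{[0:N-1]}\mid W_{[0:j]})\ge L+H(A_{\mathcal T_m}\mid W_{[0:j]}).
$$
Equivalently,
$$
z_{j+1}(\mathcal T_m)\ge u_j+a_m\qquad\text{on the support of }Q^{[j]}. \tag{10}
$$

Let $\Delta=\iota+\sum_mx_m|a_m|$, so that $|G|\le\Delta$. Call $q$ *regular* if $\Delta=0$, and let $\chi$ be the indicator that $q$ is not regular. By Proposition 1, a regular $q$ has the following properties:

- inactive servers return nothing;
- $a_m=0$ for every tight $\mathcal T_m$;
- $G=\iota=0$, so $D=\Lambda$, where $\Lambda=SL/(S-1)$.

The numbers $a_m$ and $\ell_n$ are integers. Hence $\Delta\ge\lambda\chi$, where $\lambda$ is the smallest positive number among $1$, the $x_m$ and the $\gamma_n-1$.

Put $\epsilon=\max_k\mathbb E_k\Delta$, and number the messages so that the maximum is attained at $k=0$. We have $\mathbb EG=S(R-C_\infty)\mathbb ED$ and $\mathbb ED\ge L\ge1$. Therefore
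$$
0<R-C_\infty\le\mathbb EG\le\epsilon,\qquad \mathbb E_k\chi\le\epsilon/\lambda\quad\text{for all }k. \tag{11}
$$

It remains to bound $\epsilon$. The first lemma shows that values of $z_j$ above a fixed threshold soon outweigh the irregular queries. Choose a constant $\delta\in(0,1)$ so small that $\theta=S\delta/\lambda$ satisfies $2\theta+\theta/(S-1)\le1/4$. Define the local function
$$
\Phi_j=\sum_mx_m\big(z_j(\mathcal T_m)-\delta\big)_+ .
$$

**Lemma 1.** *For $2\le j\le K$, we have $\mathbb E\Phi_j\ge S^{j-2}\epsilon/4$.*

*Proof.* Write $\tilde u_j=(u_j-\delta)_+$. For every $q$,
$$
\Phi_j\le S\tilde u_j\qquad\text{and}\qquad\Phi_j\le\tilde u_j+\iota. \tag{12}
$$
The first bound follows from $z_j(\mathcal T_m)\le u_j$. The second is trivial if $u_j\le\delta$. If $u_j>\delta$, it follows from (9), because $(z-\delta)_+\le(1-\delta/u_j)z$ for $0\le z\le u_j$.

On the support of $Q^{[j]}$,
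$$
\Phi_{j+1}\ge S\tilde u_j+G+\iota-S\delta\chi. \tag{13}
$$
Indeed, for regular $q$, (10) gives $\Phi_{j+1}\ge S\tilde u_j$. For irregular $q$, it gives $\Phi_{j+1}\ge\sum_mx_m(u_j+a_m-\delta)=Su_j+G+\iota-S\delta$.

Let $Y=\sum_mx_m(a_m)_+$. By (9), $\Delta=2Y-G$. Since $\mathbb EG>0$, this gives $\mathbb E_0Y\ge\epsilon/2$. On the support of $Q^{[0]}$, (10) gives $z_1(\mathcal T_m)\ge(a_m)_+$. Since $Y=0$ for regular $q$, we obtain $\Phi_1\ge Y-S\delta\chi$ there. By (11),
$$
\mathbb E\Phi_1\ge(1/2-\theta)\epsilon.
$$

Put $f_j=\mathbb E(\Phi_j-\iota)$. Take $\mathbb E_j$ in (13), and use (11). With $j=1$, the first bound in (12) gives
$$
f_2\ge\mathbb E\Phi_1-\theta\epsilon\ge(1/2-2\theta)\epsilon.
$$
For $2\le j<K$, the second bound in (12) gives $f_{j+1}\ge Sf_j-\theta\epsilon$. So $f_j-\theta\epsilon/(S-1)$ is at least $\epsilon/4$ at $j=2$ and grows by a factor of at least $S$ at each step. Finally, $\mathbb E\Phi_j\ge f_j$. ∎

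We now define the high moment. Set
$$
\tau=2^{-2^N-3},\qquad p=\frac2\tau\ln\frac{M\kappa}{\eta},
$$
so that
$$
M(1-\tau/2)^p\le\eta,\qquad(1+\tau)^p\ge M\kappa. \tag{14}
$$
For a tight set $\mathcal T$, let $\nu_j(\mathcal T)\in[1:M]$ be the number of tight sets $\mathcal T'$ with
$$
z_j(\mathcal T\cap\mathcal T')\ge(1-\tau)z_j(\mathcal T).
$$
This number depends only on $q_{\mathcal T}$. Put $\omega_j(\mathcal T)=1/\nu_j(\mathcal T)$ for tight $\mathcal T$, and $\omega_j(\mathcal T)=(1-\tau)^p$ for the other members of $\mathcal P$. Define
$$
\Psi_j=\sum_{\mathcal T\in\mathcal P:\ \ell(\mathcal T)\le\Lambda}\omega_j(\mathcal T)\,z_j(\mathcal T)^p .
$$
The function $\Psi_j$ is local, and $0\le\Psi_j\le M\Lambda^p$.

**Lemma 2.**

(a) *For every $q$, we have $\Psi_j\le(1+\eta)u_j^p$.*

(b) *For every regular $q$ in the support of $Q^{[j]}$, we have $\Psi_{j+1}\ge\kappa u_j^p$.*

*Proof.* (a) Let $\mathcal H$ be the family of tight sets with $z_j(\mathcal T)\ge(1-\tau/2)u_j$. For $\mathcal T,\mathcal T'\in\mathcal H$, (8) gives
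$$
z_j(\mathcal T\cap\mathcal T')\ge z_j(\mathcal T)+z_j(\mathcal T')-u_j\ge(1-\tau)u_j\ge(1-\tau)z_j(\mathcal T).
$$
Thus $\nu_j(\mathcal T)\ge|\mathcal H|$ for every $\mathcal T\in\mathcal H$, and these sets contribute at most $u_j^p$ in total. Every other member of $\mathcal P$ contributes at most $(1-\tau/2)^pu_j^p$. The claim follows from (14).

(b) We may assume $u_j>0$. Since $q$ is regular, every $\mathcal T\in\mathcal P$ appears in the sum defining $\Psi_{j+1}$. By (10), $z_{j+1}(\mathcal T)\ge u_j$ for every tight $\mathcal T$.

Let $d=(1+3\tau)u_j$. If some $\mathcal T\in\mathcal P$ has $z_{j+1}(\mathcal T)>d$, its term alone is at least
$$
\frac{(1-\tau)^p(1+3\tau)^p}{M}\,u_j^p\ge\frac{(1+\tau)^p}{M}\,u_j^p\ge\kappa u_j^p .
$$

Otherwise, $h(B)=1-z_{j+1}(B)/d$ lies in $[0,1]$ for every colluding set $B$. It has three properties:

- $h(\emptyset)=1$, and $h(\mathcal T)\le3\tau$ for tight $\mathcal T$;
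- $h(\mathcal T\cap\mathcal T')\le4\tau$ whenever $\mathcal T'$ is counted in $\nu_{j+1}(\mathcal T)$;
- $h(B\cap B')\le h(B)+h(B')$ whenever $B\cup B'$ is colluding, by (8).

The function $h$ takes at most $2^N$ values. So one of the $2^N+1$ disjoint intervals $(\beta,2\beta]$, with $\beta=4\tau2^i$ and $i\in[0:2^N]$, contains none of them. Fix this $\beta$, and note that $4\tau\le\beta\le1/2$. Call a colluding set $B$ *heavy* if $h(B)\le\beta$. If two heavy sets lie in one member of $\mathcal P$, their intersection has $h\le2\beta$ and is therefore heavy.

Let $\mathcal A$ consist of the inclusion-minimal heavy sets that lie in a tight set. We check that $\mathcal A$ is a tiling. The empty set is not heavy. Inactive servers return nothing and do not affect $h$, so they belong to no minimal heavy set. Every tight set is heavy and so contains a member of $\mathcal A$. No member of $\mathcal P$ contains two minimal heavy sets, because their intersection would be a smaller heavy set.

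Partition the tight sets into classes according to the tile they contain. There are $|\mathcal A|\ge\kappa$ classes. If $\mathcal T'$ is counted in $\nu_{j+1}(\mathcal T)$, then $\mathcal T\cap\mathcal T'$ is heavy and contains a tile, so $\mathcal T'$ is in the class of $\mathcal T$. Hence $\nu_{j+1}(\mathcal T)$ is at most the size of that class, and the weights $\omega_{j+1}$ in each class sum to at least $1$. Each class thus contributes at least $u_j^p$. ∎

*Completion of the proof.* Put
$$
\rho=\frac{\kappa}{1+\eta}\ge\frac32,\qquad\psi_j=\mathbb E\Psi_j,\qquad b=\frac{M\Lambda^p\epsilon}{\lambda}.
$$
On the support of $Q^{[j]}$ we have $\Psi_{j+1}\ge\rho(\Psi_j-M\Lambda^p\chi)$. For regular $q$ this follows from Lemma 2, and for irregular $q$ the right-hand side is at most zero. Taking $\mathbb E_j$ gives $\psi_{j+1}\ge\rho(\psi_j-b)$. Since $\rho\ge3/2$,
$$
\psi_{j+1}-3b\ge\rho(\psi_j-3b),\qquad 0\le j<K. \tag{15}
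$$

We use Lemma 1 to start this recursion. Let $\mathcal T$ be tight. If $\ell(\mathcal T)\le\Lambda$, then
$$
(z_j(\mathcal T)-\delta)_+\le(z_j(\mathcal T)/\delta)^p\le M\delta^{-p}\Psi_j.
$$
If $\ell(\mathcal T)>\Lambda$, then $q$ is irregular, so $\Delta\ge\lambda$ and
$$
z_j(\mathcal T)\le D=\Lambda-\frac{G}{S-1}\le\Lambda+\Lambda\Delta\le\frac{2\Lambda\Delta}{\lambda}.
$$
Hence $\Phi_j\le SM\delta^{-p}\Psi_j+2S\Lambda\Delta/\lambda$. Taking $\mathbb E_0$ and applying Lemma 1,
$$
S^{j-2}\epsilon/4\le SM\delta^{-p}(\psi_j+2b),\qquad 2\le j\le K. \tag{16}
$$

Let $j_0$ be the least integer $j\ge2$ with $S^{j}\ge24S^3M^2(\Lambda/\delta)^p/\lambda$. Then $j_0=O(p\ln(2L))$, so $\kappa^{j_0}\le(2L)^{c\ln(1/\eta)}$ for a constant $c$.

If $j_0>K$, then $R-C_\infty\le1\le\kappa^{j_0-K}$, and (4) holds. If $j_0\le K$, then (16) gives $\psi_{j_0}\ge4b$. Iterating (15),
$$
M\Lambda^p\ge\psi_K\ge\rho^{K-j_0}b .
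$$
Thus $\epsilon\le\rho^{j_0-K}\le\kappa^{j_0-K}e^{\eta K}$, and (4) follows from (11).

For $L=2^{o(K)}$, apply (4) with each fixed $\eta$, and then let $\eta\to0$. For fixed $L$, take $\eta=1/K$ with $K\ge3$. ∎

## Appendix B: Proof of Corollary 1

By (1), $C_K-C_\infty\ge C_\infty S^{-K}$. Apply (4) with $\eta=\min\{\frac13,\frac12\ln(\kappa/S)\}$. This gives
$$
\frac{R-C_\infty}{C_K-C_\infty}\le C_\infty^{-1}\,(S/\kappa)^{K/2}\,(2L)^{c\ln(1/\eta)}.
$$
For a sufficiently small $a>0$, the right-hand side is at most $2^{-aK}$ whenever $L\le2^{aK}$ and $K$ is large.

Case 1 follows from (3), because $\kappa$ is an integer. For case 2, suppose that a tiling $\mathcal A$ has $S$ tiles. Equality in (3) means that $\sum_{m:B\subseteq\mathcal T_m}x_m=\gamma_n$ for every tile $B$ and every $n\in B$. So a tight set that meets a tile contains it. Since any two active servers are separated by a tight set, every tile is a singleton. The tiles then give $S$ pairwise non-colluding servers, a contradiction. ∎

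## Appendix C: Proof of Theorem 2

Fix a chain $\mathcal A_1,\dots,\mathcal A_s$ of width $\bar\kappa$ and a singleton $\{n_0\}\in\mathcal A_s$. Let $\mathcal B=\bigcup_i\mathcal A_i$. For $B\in\mathcal B$, let $\mathcal A(B)$ be the first tiling in the chain that contains $B$.

### 1) The answer space

Let $\mathbb F$ be a finite field of characteristic two with $|\mathbb F|>M$. Choose a positive integer $t$ such that each $ty_n$ is an integer and is at least the number of tiles of $\mathcal B$ containing $n$. Put
$$
V=\bigoplus_{n=0}^{N-1}V_n,\qquad V_n=\mathbb F^{ty_n},\qquad L=(S-1)t.
$$
Then $\dim V=St$. Write $V_B=\bigoplus_{n\in B}V_n$. Each standard basis vector of $V_n$ represents one possible answer symbol of server $n$.

For each $B\in\mathcal B$ and $n\in B$, reserve a different standard basis vector of $V_n$. Let $v_B\in V_B$ be the sum of the vectors reserved for $B$.

**Lemma 3.** *For each tiling $\mathcal A$ in the chain there is a subspace $U_{\mathcal A}\subseteq V$ of dimension $L$ such that*

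1. *$v_B-v_{B'}\in U_{\mathcal A}$ for all $B,B'\in\mathcal A$;*
2. *$U_{\mathcal A}\cap V_{\mathcal T}=0$ for all $\mathcal T\in\mathcal P$;*
3. *if $\mathcal T\in\mathcal P$ contains no tile of $\mathcal A$, then $v_B\notin U_{\mathcal A}+V_{\mathcal T}$ for all $B\in\mathcal A$.*

*Proof.* Fix $B_*\in\mathcal A$. Let $V^+_{\mathcal T}=V_{\mathcal T}$ if $\mathcal T$ contains a tile of $\mathcal A$, and $V^+_{\mathcal T}=V_{\mathcal T}\oplus\langle v_{B_*}\rangle$ otherwise. In the second case $\mathcal T$ is not tight, so $\dim V_{\mathcal T}=ty(\mathcal T)\le t-1$. Hence $\dim V^+_{\mathcal T}\le t$ in both cases.

Start with
$$
U=\Big\{\sum_{B\in\mathcal A}c_Bv_B:\ \sum_Bc_B=0\Big\}.
$$
The vectors $v_B$ use disjoint coordinates. So a combination of them lies in $V_{\mathcal T}$ only if every tile with a nonzero coefficient lies in $\mathcal T$. It follows that a combination lying in $V_{\mathcal T}^+$ has at most one nonzero coefficient. Thus $U\cap V^+_{\mathcal T}=0$ for every $\mathcal T$. Taking $\mathcal T$ tight shows that $\dim U\le L$.

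While $\dim U<L$, the $M$ subspaces $U+V^+_{\mathcal T}$ are proper. Since $|\mathbb F|>M$, they do not cover $V$. Adjoining to $U$ a vector outside their union preserves $U\cap V^+_{\mathcal T}=0$. Repeat until $\dim U=L$. The three properties follow. ∎

### 2) The random key

A *walk* is a sequence of tiles $B_0=\{n_0\},B_1,B_2,\dots$ with $B_{i+1}\in\mathcal A(B_i)$. A step is a *move* if $B_{i+1}\ne B_i$. Staying at the same tile is always allowed.

Let $Z$ be the number of walks with $K-1$ steps. At each step, at most $\bar\kappa$ choices keep the tiling $\mathcal A(B_i)$ unchanged. Every other choice passes to an earlier tiling of the chain, which can happen at most $s-1$ times. Hence
$$
Z\le\sum_{i=0}^{s-1}\binom{K-1}{i}|\mathcal B|^i\,\bar\kappa^{K-1-i}=O(K^{s-1}\bar\kappa^K). \tag{17}
$$

Let $\mu_i(B)$ be the number of walks that have $i$ steps, all of them moves, and end at $B$. Then
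$$
\mu_{i+1}(B')=\sum_{B\ne B':\ B'\in\mathcal A(B)}\mu_i(B). \tag{18}
$$

To retrieve $W_k$, the client draws one of the $Z$ walks uniformly. It indexes the steps by the elements of $[0:K-1]\setminus\{k\}$ in increasing order. Let $B$ be the last tile, and let $J$ be the set of indices of the moves. A given pair $(B,J)$ with $k\notin J$ has probability $\mu_{|J|}(B)/Z$.

### 3) Queries, answers and decoding

Let $U=U_{\mathcal A(B)}$. By Lemma 3, $v_B\notin U$. Given $(B,J)$, the client draws independent linear maps $\Gamma_j:V\to\mathbb F^L$, each uniform subject to the following conditions:

- for $j\ne k$, the map $\Gamma_j$ vanishes on $U$, and $\Gamma_j(v_B)\ne0$ if and only if $j\in J$;
- the map $\Gamma_k$ is bijective on $U$, and $\Gamma_k(v_B)=0$.

Server $n$ receives the restrictions of all the $\Gamma_j$ to $V_n$. For each standard basis vector $v$ of $V_n$, it returns
$$
A(v)=\sum_{j=0}^{K-1}\Gamma_j(v)\cdot W_j,
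$$
unless $\Gamma_j(v)=0$ for every $j$, in which case it omits this symbol. The answer length is thus a function of the query.

By linearity, the client knows $A(v)$ for every $v\in V$. For $v\in U$, this equals $\Gamma_k(v)\cdot W_k$. Since $\Gamma_k(U)=\mathbb F^L$, the client recovers $W_k$.

### 4) Privacy

Fix $\mathcal T\in\mathcal P$. If $\mathcal T$ contains a tile $B'$ of $\mathcal A(B)$, define its *label* to be $(B',J')$, where $J'=J$ if $B'=B$, and $J'=J\cup\{k\}$ otherwise. If $\mathcal T$ contains no tile of $\mathcal A(B)$, its label is blank.

We first show that, given $(k,B,J)$, the law of the queries to $\mathcal T$ depends only on the label. For the label $(B',J')$, fix a complement $V'$ of $\langle v_{B'}\rangle$ in $V_{\mathcal T}$. For the blank label, let $V'=V_{\mathcal T}$. By Lemma 3, the sum $U+\langle v_B\rangle+V'$ is direct in both cases. The conditions on $\Gamma_j$ involve only $U+\langle v_B\rangle$. So $\Gamma_j|_{V'}$ is uniform and independent of the values of $\Gamma_j$ on $U+\langle v_B\rangle$. This settles the blank label.

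For the label $(B',J')$, it remains to consider $\Gamma_j(v_{B'})$. Since $v_{B'}-v_B\in U$,
$$
\Gamma_j(v_{B'})=\Gamma_j(v_B)\quad(j\ne k),\qquad\Gamma_k(v_{B'})=\Gamma_k(v_{B'}-v_B).
$$
Thus $\Gamma_j(v_{B'})$ is a uniform nonzero vector for $j\in J'$ and is zero for $j\notin J'$, independently over $j$. This depends only on the label.

We next show that the law of the label does not depend on $k$. Take $B'\in\mathcal B$ with $B'\subseteq\mathcal T$, and any $J'\subseteq[0:K-1]$.

- If $k\notin J'$, the label $(B',J')$ occurs exactly when $(B,J)=(B',J')$. This has probability $\mu_{|J'|}(B')/Z$.
- If $k\in J'$, it occurs exactly when $J=J'\setminus\{k\}$, $B\ne B'$ and $B'\in\mathcal A(B)$. By (18), this also has probability $\mu_{|J'|}(B')/Z$.

The blank label has the remaining probability. This proves privacy.

### 5) Rate

With probability $1/Z$ the walk never moves, so $B=\{n_0\}$ and $J=\emptyset$. Then $v_B$ is a standard basis vector on which every $\Gamma_j$ vanishes, and its symbol is omitted. Hence $\mathbb ED\le St-1/Z$, and
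$$
R\ge\frac{(S-1)t}{St-1/Z}\ge C_\infty+\frac{C_\infty}{StZ}.
$$
Together with (17), this gives the stated rate. Writing elements of $\mathbb F$ as bit strings gives a binary scheme with $L_0=(S-1)t\log_2|\mathbb F|$. ∎

## Appendix D: Proof of Theorem 3

Once $\bar\kappa=\kappa$ is shown, (5) and the statements after it follow from Theorems 1 and 2.

*$T$-collusion, with $T<N$.* Both linear programs have constant positive optimal solutions. So all servers are active and all $T$-sets are tight. A tiling is therefore a family of nonempty sets of size at most $T$ such that every $T$-set contains exactly one of them. Taking complements gives $\kappa=g(N,T)$.

We build a chain of width $\kappa$, starting from a smallest tiling $\mathcal A_1$. Suppose that the current tiling has a tile $B$ with $|B|<T$. Choose a $T$-set $\mathcal T\supset B$. By permuting the servers of $\mathcal T$ in $\mathcal A_1$, we obtain a smallest tiling $\mathcal A'$ whose tile in $\mathcal T$ is not contained in $B$. Then no tile of $\mathcal A'$ is contained in $B$.

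Replace $B$ by the sets $B\cup B'$, for $B'\in\mathcal A'$, that have size at most $T$. A $T$-set containing $B$ contains exactly one of these sets, and any other $T$-set contains none. The result is thus a tiling with at most $\kappa$ new tiles.

Each replacement strictly increases the sum, over all $T$-sets, of the size of the tile in that set. The process therefore ends at the tiling that consists of all $T$-sets. Finally, append the tiling $\mathcal A^0$ from (2). Its only possible new tile is $\{0\}$. Hence $\bar\kappa=\kappa$.

*Cyclically $T$-contiguous collusion, with $T<N$.* Setting every $x_m$ and $y_n$ equal to $1/T$ is optimal, so all windows are tight and all servers are active. By (3), $\kappa\ge\lceil N/T\rceil$.

Split the starting points $[0:N-1]$ into $\lceil N/T\rceil$ intervals of at most $T$ elements, the first having exactly $T$. To the interval $[i:i']$, assign the tile $\{i',\dots,i+T-1\}$ modulo $N$. This tile lies in exactly the windows that start in $[i:i']$. We obtain a tiling of size $\lceil N/T\rceil$ whose first tile is a singleton. Hence $\bar\kappa=\kappa=\lceil N/T\rceil$.

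*Disjoint groups.* Definitions 1 and 2 also make sense for a group in which all servers collude, and there $\kappa=\bar\kappa=1$. For a disjoint union of patterns, the linear programs separate. A tiling of the union is exactly a union of one tiling from each part. So $S$ and $\kappa$ are both additive.

Suppose that one part has $\bar\kappa=\kappa$. Take a chain of smallest width for that part, and add a fixed smallest tiling of the other parts to each of its members. The resulting chain has width equal to the tiling number of the union. This proves the last two rows of the table. It also covers any pattern with a server that colludes with no other, since that server forms a part by itself.

*Colluding sets of size at most two.* If a smallest tiling has no singleton, its tiles are exactly the tight sets. The tiling (2) is then no larger and contains a singleton. So some smallest tiling contains a singleton, and $\bar\kappa=\kappa$. ∎

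## Appendix E: Details for Remarks 3 and 4

*Remark 3.* Under $T$-collusion, the tiling (2) has $1+\binom{N-1}{T}$ tiles, so this is always an upper bound on $g(N,T)$. Two distinct tiles must have a union of size greater than $T$. Hence any tiling with a singleton is of the form (2). This settles $T=1$. The other cases of (6) are as follows.

- For $T=2$, a tiling without a singleton has $\binom N2\ge1+\binom{N-1}{2}$ tiles.
- For $T=3$, the tiles of size two are disjoint, and each lies in $N-2$ triples. A tiling without a singleton therefore has at least $\binom N3-\frac N2(N-3)=1+\binom{N-1}{3}$ tiles.
- For $T=N-2$, the de Bruijn–Erdős theorem [11] states that at least $N$ proper subsets are needed to cover every pair of an $N$-set exactly once.
- For $T=N-1$, (3) gives $\kappa\ge2$.

For $(N,T)=(7,4)$, the seven lines of the Fano plane and their seven complements form a tiling. Indeed, $28$ of the $35$ four-sets contain exactly one line, and the other seven are the complements of lines.

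For fixed $T$, consider the tiles of a given size $i<T$. If $2i\le T$, there is at most one. Otherwise, any two share fewer than $2i-T$ servers, so there are at most $N^{2i-T}$ of them. Each lies in at most $N^{T-i}$ of the $T$-sets. So all but $O(N^{T-1})$ of the $T$-sets are themselves tiles, and $g(N,T)=\binom NT-O(N^{T-1})$.

*Remark 4.* Parts 2–5 of Appendix C work over any finite field. They use only the conclusions of Lemma 3 and the facts that the $v_B\in V_B$ are distinct and nonzero and that $v_{\{n_0\}}$ is a standard basis vector.

Take $t=T$, $V=\mathbb F^N$, and the chain consisting of $\mathcal A^0$ alone. Let $U$ be an $[N,N-T]$ Reed–Solomon code. Its minimum distance is $T+1$, so $V=U\oplus V_{\mathcal T}$ for every $T$-set $\mathcal T$. Let $v_{\{0\}}$ be the standard basis vector of server $0$. For each other tile $B$, let $v_B$ be the unique vector in $V_B\cap(v_{\{0\}}+U)$. The nonzero codeword $v_B-v_{\{0\}}$ has weight at least $T+1$, so the support of $v_B$ is exactly $B$. All the required conditions hold. Here $L=N-T$ and $Z=\big(1+\binom{N-1}{T}\big)^{K-1}$, which gives (7). ∎
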